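# Conditioning and Finite Length of Diagonal Proximal Sequences in Hilbert Space

Claude

*Autonomous unpublished manuscript*

Let $f$ be a proper closed convex function on a real Hilbert space, with $f\ge\min f+\psi(d(\cdot,\operatorname{Argmin}f))$, where $\psi(t)/t$ is positive and nondecreasing. With summable approximation errors and steps bounded away from $0$ and $+\infty$, the diagonal proximal method is known to converge in norm. We determine which functions $\psi$ also guarantee finite length, for all such $f$, in infinite dimension. Without errors, the necessary and sufficient condition is $\int_0\sqrt{\log(1/\psi)}<+\infty$. If all errors with a nonincreasing summable majorant are allowed, it is $\int_0\log(1/\psi)<+\infty$. If all summable errors are allowed, it is that $\psi$ be at least quadratic near $0$. We also give an exact criterion for each prescribed nonincreasing summable majorant.

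*Keywords:* Conditioning, convex optimization, diagonal stationarity, Fejér monotonicity, finite length, proximal method.

*2020 Mathematics Subject Classification:* 65K10, 90C25, 49K40.

## 1. Introduction

Let $f$ and $f^n$, $n\ge1$, be proper closed convex functions on a real Hilbert space $X$, and suppose that $S:=\operatorname{Argmin}f\neq\emptyset$. The diagonal proximal method computes $x_n:=\operatorname{prox}_{\lambda_nf^n}x_{n-1}$, with $0<\underline\lambda\le\lambda_n\le\overline\lambda$. Lemaire [10] studied it through a conditioning inequality $f\ge\min f+\psi(d(\cdot,S))$. The weakest useful conditioning, well posedness, gives norm convergence when the $\rho$-Hausdorff distances between $\partial f^n$ and $\partial f$ are summable for every $\rho$. Linear conditioning gives finite termination when these distances eventually vanish.

Between the two conclusions lies **finite length**: $\sum\|x_n-x_{n-1}\|<+\infty$. In the language of [10], this says that $\{x_n\}$ is quasi Fejér monotone with respect to the whole space, and not only with respect to $S$. It also says that the subgradients $x_n^\star:=(x_{n-1}-x_n)/\lambda_n\in\partial f^n(x_n)$, which make the sequence diagonally stationary, have summable norms. We ask how much conditioning this requires, and how the answer depends on the quality of the approximation.

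In finite dimension, exact proximal sequences ($f^n=f$) have finite length without any conditioning, with a bound that depends on the dimension [6], [3]. In Hilbert space, the best condition on $\psi$ that we know of is that of Bolte, Daniilidis, Ley and Mazet [4] (see also [5]):
$$\int_0^1\frac{\psi^{-1}(s)}{s}\,ds=\int_0^{+\infty}\log^+\frac1{\psi(t)}\,dt<+\infty. \tag{1.1}$$
It implies the Kurdyka–Łojasiewicz inequality, hence finite length for the exact method. Inexact versions of this approach require a sufficient decrease at each step [1], [7], which additive errors destroy, or a strengthened summability assumption [13].

We prove two main results, for functions $\psi$ with $\psi(t)/t$ positive and nondecreasing. The first is a dimension-free length estimate for the exact method, in which the logarithm of (1.1) is replaced by its **square root**. It covers functions that satisfy no Kurdyka–Łojasiewicz inequality. The second concerns errors $O(\epsilon_n)$, where $\{\epsilon_n\}$ is nonincreasing and summable. We attach to $\psi$ and $\{\epsilon_n\}$ a series whose convergence guarantees finite length. When it diverges, there is a diagonal proximal sequence of infinite length in every infinite dimensional Hilbert space.

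It follows that, in infinite dimension, the square root is optimal, and (1.1) is exactly the condition under which finite length survives all errors with a nonincreasing summable majorant. We also show that tolerating all summable errors requires quadratic conditioning. We do not give a criterion for an individual nonmonotone sequence $\{\epsilon_n\}$.

Two ingredients come from earlier work. The energy of Lemma 4.2 is the classical one behind the rate estimates of [8]. The counterexamples lengthen a path by letting orthogonal coordinates move on separate time scales, as in the lower bounds of [9].

Section 2 fixes the terminology, and Section 3 treats the exact method. The criterion is proved in Section 4 and turned into explicit conditions in Section 5.

## 2. Notations and definitions

We always normalize $f$ so that $\min f=0$.

**Definition 2.1.** A *gauge* is a function $\psi(t)=t\varphi(t)$, where $\varphi:\mathbb R_+\to\mathbb R_+$ is nondecreasing and $\varphi(t)>0$ for $t>0$. A proper closed convex function $f$ is *$\psi$-conditioned* if $S\ne\emptyset$ and $f(x)\ge\psi(d(x,S))$ for all $x\in X$.

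**Remark 2.2.** Suppose that $f$ is well posed, that is, $S\ne\emptyset$ and $f(z_n)\to0$ implies $d(z_n,S)\to0$. Then $f$ is $\psi$-conditioned for some gauge. Indeed, for $t>0$, let $\varphi(t)$ be the smaller of $1$ and $\inf\{f(x)/d(x,S):d(x,S)\ge t\}$. By convexity on the segment joining $x$ to its projection on $S$, this infimum is at least $t^{-1}\inf\{f(z):d(z,S)=t\}>0$.

From now on $\psi$ is a gauge. For $s>0$ and $p>0$ we put
$$\psi^{-1}(s):=\sup\{t\ge0:\psi(t)\le s\},\qquad I_p(\psi):=\int_0^{+\infty}\Big(\log^+\frac1{\psi(t)}\Big)^pdt .$$
The function $\psi^{-1}$ is finite, positive and nondecreasing, and it tends to $0$ at $0$. Moreover,
$$t<\psi^{-1}(s)\ \Rightarrow\ \psi(t)\le s\ \Rightarrow\ t\le\psi^{-1}(s),\qquad \psi^{-1}(Ms)\le M\psi^{-1}(s)\quad(M\ge1). \tag{2.1}$$
The equality in (1.1) follows from Fubini's theorem.

The point $y=\operatorname{prox}_{\lambda f}x$ is the minimizer of $f+\frac1{2\lambda}\|\cdot-x\|^2$. It depends nonexpansively on $x$, and the inclusion $(x-y)/\lambda\in\partial f(y)$ reads
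$$2\lambda\,(f(y)-f(z))\le\|x-z\|^2-\|y-z\|^2-\|x-y\|^2,\qquad\forall z\in X. \tag{2.2}$$

**Definition 2.3.** Let $\{\epsilon_n\}_{n\ge1}$ be nonnegative and summable. A sequence $\{x_n\}_{n\ge0}$ is *$\{\epsilon_n\}$-proximal* for $f$ if there are a constant $A>0$ and steps $0<\underline\lambda\le\lambda_n\le\overline\lambda<+\infty$ such that
$$\|x_n-\operatorname{prox}_{\lambda_nf}x_{n-1}\|\le A\epsilon_n,\qquad n=1,2,\dots$$
The pair $(\psi,\{\epsilon_n\})$ *guarantees finite length* in $X$ if every $\{\epsilon_n\}$-proximal sequence of every $\psi$-conditioned function on $X$ has finite length.

Give $X\times X$ the norm $\max\{\|x\|,\|x^\star\|\}$. The excess $e_\rho(\partial f^n,\partial f)$ is the supremum of the distance to the graph of $\partial f$, taken over the points of norm at most $\rho$ in the graph of $\partial f^n$. The larger of this excess and the reverse one is $\operatorname{haus}_\rho(\partial f^n,\partial f)$. The following one-sided form of [10, Lemma 5.10] places the diagonal method within Definition 2.3.

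**Lemma 2.4.** *Let $x_n=\operatorname{prox}_{\lambda_nf^n}x_{n-1}$, with $0<\underline\lambda\le\lambda_n\le\overline\lambda$. If $\{x_n\}$ is bounded, there is $\rho>0$ such that*
$$\|x_n-\operatorname{prox}_{\lambda_nf}x_{n-1}\|\le(2+\overline\lambda)\,e_\rho(\partial f^n,\partial f),\qquad\forall n\ge1 .$$

**Proof.** Let $\rho$ bound all $\|x_n\|$ and $\|x_n^\star\|$. If $z^\star\in\partial f(z)$, then $z=\operatorname{prox}_{\lambda_nf}(z+\lambda_nz^\star)$. Since $x_{n-1}=x_n+\lambda_nx_n^\star$, the left-hand side is at most $2\|x_n-z\|+\lambda_n\|x_n^\star-z^\star\|$. Take the infimum over $(z,z^\star)$. □

Boundedness is automatic if $\sum_n\operatorname{haus}_\rho(\partial f^n,\partial f)<+\infty$ for all $\rho$ [10, proof of Lemma 5.10].

## 3. Length estimate for the exact method

In this section the steps are arbitrary positive numbers.

**Theorem 3.1.** *Let $f$ be $\psi$-conditioned, $x_0\in\operatorname{dom}f\setminus S$ and $R:=d(x_0,S)$. If $x_n=\operatorname{prox}_{\lambda_nf}x_{n-1}$ with $\lambda_n>0$, then*
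$$\sum_{n=1}^{+\infty}\|x_n-x_{n-1}\|\le4\int_0^{R/2}\Big(1+\frac12\log\frac{f(x_0)}{\psi(t)}\Big)^{1/2}dt .$$

**Proof.** Put $t_n:=\|x_n-x_{n-1}\|$, $d_n:=d(x_n,S)$ and $h_n:=f(x_n)$. Apply (2.2) with $z=x_{n-1}$, then with $z$ the projection of $x_{n-1}$ on $S$:
$$t_n^2\le\lambda_n(h_{n-1}-h_n),\qquad t_n^2+2\lambda_nh_n\le d_{n-1}^2-d_n^2 .$$
In particular $\{h_n\}$ and $\{d_n\}$ are nonincreasing. We eliminate the step by writing
$$t_n^2(h_{n-1}+h_n)=t_n^2(h_{n-1}-h_n)+2h_nt_n^2\le(t_n^2+2\lambda_nh_n)(h_{n-1}-h_n).$$
If $x_{n-1}\in S$, then $t_n=0$. Otherwise, since $\tanh u\le\min\{1,u\}$ for $u\ge0$,
$$t_n^2\le(d_{n-1}^2-d_n^2)\,\theta_n,\qquad\theta_n:=\frac{h_{n-1}-h_n}{h_{n-1}+h_n}\le\min\Big\{1,\frac12\log\frac{h_{n-1}}{h_n}\Big\}.$$

Let $R_m:=2^{-m}R$, and let $G_m$ be the interval of integers $n$ such that $R_{m+1}<d_{n-1}\le R_m$. Each $n\in G_m$, except the last one if there is one, satisfies $h_n\ge\psi(R_{m+1})$. The logarithms telescope, so that
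$$\sum_{n\in G_m}\theta_n\le1+\frac12\log\frac{h_0}{\psi(R_{m+1})}.$$
By the Cauchy–Schwarz inequality,
$$\sum_{n\in G_m}t_n\le R_m\Big(1+\frac12\log\frac{h_0}{\psi(R_{m+1})}\Big)^{1/2}\le4\int_{R_{m+2}}^{R_{m+1}}\Big(1+\frac12\log\frac{h_0}{\psi(t)}\Big)^{1/2}dt .$$
It remains to sum over $m\ge0$. □

Since $x_1$ always belongs to $\operatorname{dom}f$, the condition $I_{1/2}(\psi)<+\infty$ gives finite length from every starting point.

**Corollary 3.2.** *In Theorem 3.1, let $\psi(t)=\gamma t^p$ with $\gamma>0$ and $p\ge1$, and put $K:=f(x_0)/(\gamma R^p)$. Then the length is at most $2R\,(1+p+\frac12\log K)^{1/2}$.*

**Proof.** Use Jensen's inequality. The mean of $\log(R/t)$ on $]0,R/2]$ is $1+\log2\le2$. □

The Kurdyka–Łojasiewicz inequality gives a bound of order $pRK^{1/p}$ here [4], [5]. A dependence on the square root of the logarithm of the condition number was obtained in [9] for gradient trajectories of quadratic functions.

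## 4. A criterion for perturbed sequences

### 4.1. Periods

In this section $\{\epsilon_n\}$ is nonnegative, **nonincreasing** and summable. For $j\ge0$ put
$$B_j:=\{n:2^j\le n<2^{j+1}\},\qquad\eta_j:=\sum_{n\in B_j}\epsilon_n,\qquad D_j:=\psi^{-1}(2^{-j}).$$
We shall see that, up to a constant, $D_j$ bounds the distance to $S$ at the beginning of the block $B_j$. We group the blocks into periods. A period ends when this bound has been halved, or when the accumulated errors reach its initial value.

Precisely, let $j_0:=0$, and let $j_{k+1}$ be the smallest $j>j_k$ such that
$$D_j\le D_{j_k}/2\qquad\text{or}\qquad\eta_{j_k}+\dots+\eta_{j-1}\ge D_{j_k}.$$
It exists because $D_j\to0$. Define
$$J_k:=\{j_k,\dots,j_{k+1}-1\},\qquad L_k:=j_{k+1}-j_k,\qquad\delta_k:=D_{j_k},\qquad\Sigma:=\sum_{k=0}^{+\infty}\delta_k\sqrt{L_k}.$$
By construction,
$$\delta_k/2<D_j\le\delta_k\quad(j\in J_k),\qquad\sum_{j_k\le j\le j_{k+1}-2}\eta_j<\delta_k, \tag{4.1}$$
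$$\delta_{k+1}\le\delta_k/2\qquad\text{or}\qquad\sum_{j\in J_k}\eta_j\ge\delta_k. \tag{4.2}$$
From (4.2) we get $\delta_k\le2(\delta_k-\delta_{k+1})+\sum_{j\in J_k}\eta_j$. Hence $\sum\delta_k<+\infty$ in all cases.

**Theorem 4.1.** *Let $\psi$ be a gauge, and let $\{\epsilon_n\}$ be nonnegative, nonincreasing and summable.*

(i) *If $\Sigma<+\infty$, then $(\psi,\{\epsilon_n\})$ guarantees finite length in every Hilbert space.*

(ii) *If $\Sigma=+\infty$ and $X$ is infinite dimensional, it does not guarantee finite length in $X$. More precisely, there are a finite continuous $\psi$-conditioned function $f$ with $S=\{0\}$, and linear perturbations $f^n$ of $f$ with $\operatorname{haus}_\rho(\partial f^n,\partial f)\le\epsilon_n$ for all $\rho$, such that some bounded $\{\epsilon_n\}$-proximal sequence $x_n=\operatorname{prox}_{f^n}x_{n-1}$ has infinite length.*

### 4.2. Sufficiency

Let $\{x_n\}$ be $\{\epsilon_n\}$-proximal for a $\psi$-conditioned function $f$. Put
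$$\bar\epsilon_n:=A\epsilon_n,\qquad\mu_n:=\lambda_{n+1},\qquad\kappa:=\overline\lambda/\underline\lambda,\qquad y_n:=\operatorname{prox}_{\mu_nf}x_n .$$
As $\|x_n-y_{n-1}\|\le\bar\epsilon_n$, it is enough to show that $\{y_n\}_{n\ge0}$ has finite length. We now write $t_n:=\|y_n-y_{n-1}\|$, $d_n:=d(y_n,S)$ and $h_n:=f(y_n)$. Inequality (2.2), with $z=y_{n-1}$ and then with $z$ the projection of $y_{n-1}$ on $S$, gives
$$2\mu_n(h_n-h_{n-1})\le\bar\epsilon_n^{\,2}-t_n^2,\qquad d_n^2+2\mu_nh_n\le(d_{n-1}+\bar\epsilon_n)^2. \tag{4.3}$$

**Lemma 4.2.** *Let $0\le N<N'$ and $E:=\sum_{N<n\le N'}\bar\epsilon_n$. Then*
$$2\underline\lambda\,(N'-N)\,h_{N'}+\frac1\kappa\sum_{N<n\le N'}(n-N-1)\,t_n^2\le3\kappa\,(d_N+E)^2 .$$

**Proof.** Let $\sigma_n:=\sum_{N<i\le n}\mu_i$ and $W_n:=d_n^2+2\sigma_nh_n$, so that $W_N=d_N^2$. For $N<n\le N'$, (4.3) yields
$$\begin{aligned}W_n-W_{n-1}&=(d_n^2+2\mu_nh_n-d_{n-1}^2)+2\sigma_{n-1}(h_n-h_{n-1})\\&\le2\bar\epsilon_nd_{n-1}+\frac{\sigma_n}{\mu_n}\bar\epsilon_n^{\,2}-\frac{\sigma_{n-1}}{\mu_n}t_n^2 .\end{aligned}$$
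We have $d_{n-1}\le d_N+E$ by (4.3), and $\sigma_{n-1}/\mu_n\ge(n-N-1)/\kappa$. Because $\{\epsilon_n\}$ is nonincreasing,
$$\frac{\sigma_n}{\mu_n}\bar\epsilon_n\le\kappa(n-N)\bar\epsilon_n\le\kappa E .$$
After summation, the left-hand side of the statement is at most $d_N^2+2E(d_N+E)+\kappa E^2\le3\kappa(d_N+E)^2$. □

**Proof of Theorem 4.1 (i).** Lemma 4.2 with $N=0$ provides $M\ge1$ such that $h_n\le M/(n+1)$ for all $n\ge0$. Conditioning and (2.1) then give $d_{2^p-1}\le MD_p$ for all integers $p\ge0$.

Let $a_j:=\sum_{n\in B_j}t_n$. If $j>p$ and $n\in B_j$, then $n-2^p\ge2^{j-1}$. Hence
$$a_j^2\le2^j\sum_{n\in B_j}t_n^2\le2\sum_{n\in B_j}(n-2^p)\,t_n^2 .$$
Apply Lemma 4.2 with $N=2^p-1$ and $N'=2^{q+1}-1$. We obtain a constant $C$, independent of $p$ and $q$, such that
$$\Big(\sum_{j=p+1}^qa_j^2\Big)^{1/2}\le C\,(D_p+\eta_p+\dots+\eta_q),\qquad0\le p<q. \tag{4.4}$$

Fix $k$ and consider the indices $j_k<j\le j_{k+1}$. If $L_k\ge3$, take $p=j_k$ and $q=j_{k+1}-2$ in (4.4). By (4.1) and the Cauchy–Schwarz inequality,
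$$\sum_{j_k<j\le j_{k+1}-2}a_j\le2C\delta_k\sqrt{L_k}.$$
If $L_k\le2$, this sum is empty. In either case at most two indices $j$ remain. For each of them, (4.4) with $p=j-1$ and $q=j$ gives $a_j\le C(\delta_k+\eta_{j-1}+\eta_j)$. Altogether,
$$\sum_{j\ge1}a_j\le4C\,\Sigma+2C\sum_{n\ge1}\epsilon_n<+\infty .\qquad\square$$

**Remark 4.3.** The last term of (2.2) was not used in this proof. Let $f=f_0+f_1$, where $f_1$ is proper closed convex and $f_0$ is convex with a $(1/\overline\lambda)$-Lipschitz gradient. Without that term, (2.2) also holds for $y=\operatorname{prox}_{\lambda f_1}(x-\lambda\nabla f_0(x))$, $0<\lambda\le\overline\lambda$, by the proof of [2, Lemma 2.3]. So Theorem 4.1 (i) extends to the gradient, projected gradient and forward–backward methods with such steps.

### 4.3. Necessity

Let $\{u_j\}$ be a countable orthonormal family, and let $\beta_j>0$ with $\sum\beta_j^2<+\infty$. Define
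$$g(x):=\sum_j\beta_j|\langle x,u_j\rangle|,\qquad f(x):=\max\Big\{g(x),\ \int_0^{2\|x\|}\varphi(s)\,ds\Big\}. \tag{4.5}$$
On vectors with nonnegative coordinates, $\operatorname{prox}_g$ sends $\sum\xi_ju_j$ to $\sum(\xi_j-\beta_j)^+u_j$. The next lemma lets us compute with $g$ and check conditioning only along the sequence.

**Lemma 4.4.** *The function $f$ in (4.5) is finite, continuous and $\psi$-conditioned, with $S=\{0\}$. It coincides with $g$ at every point $x$ such that*
$$g(x)\ge\psi(2\|x\|). \tag{4.6}$$
*Suppose that the points $x_n=\operatorname{prox}_g(x_{n-1}+b_n)$, $n\ge1$, satisfy (4.6), and put $f^n:=f-\langle b_n,\cdot\rangle$. Then, for all $n\ge1$ and $\rho>0$,*
$$x_n=\operatorname{prox}_{f^n}x_{n-1},\qquad\|x_n-\operatorname{prox}_fx_{n-1}\|\le\|b_n\|,\qquad\operatorname{haus}_\rho(\partial f^n,\partial f)\le\|b_n\| .$$

**Proof.** The function $g$ is convex and Lipschitz. The function $t\mapsto\int_0^{2t}\varphi$ is convex, continuous and nondecreasing, and it lies between $\psi(t)$ and $\psi(2t)$. This proves the first two assertions.

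Since $f\ge g$ with equality at $x_n$, we have $x_n=\operatorname{prox}_f(x_{n-1}+b_n)=\operatorname{prox}_{f^n}x_{n-1}$. The two estimates follow from nonexpansiveness and from $\partial f^n=\partial f-b_n$. □

**Proof of Theorem 4.1 (ii).** Before period $k$ we store a vector of norm about $\delta_k$, spread over about $L_k$ coordinates. During the period, each of these coordinates accounts for the motion in one block.

1\. *The function.* For $j\in J_k$ put
$$w_j:=\frac{\delta_k}{48\sqrt{L_k}},\qquad\beta_j:=2^{-j-1}w_j .$$
Then $\sum\beta_j^2<+\infty$ and $\sum w_j=\Sigma/48=+\infty$. Let $G$ be the set of all $j$ such that $\beta_j\ge4\varphi(\delta_k/4)$, where $k$ is the period of $j$. We claim that
$$\sum_{j\in G}w_j=+\infty. \tag{4.7}$$

Let $j\in J_k\setminus G$, and let $s$ be the integer power of $2$ with $\delta_k/4\le s<\delta_k/2$. By (4.1), $s<D_j$, so $2^j\psi(s)\le1$. We also have $w_j\le s$ and, since $j\notin G$, $w_j\le8\cdot2^j\psi(s)/s$. Combining these two bounds with exponents $3/4$ and $1/4$ gives
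$$w_j\le2\,s^{1/2}\big(2^j\psi(s)\big)^{1/4}.$$
For fixed $s$, the sum of the right-hand side over the $j$ with $2^j\psi(s)\le1$ is at most $2s^{1/2}/(1-2^{-1/4})$. This is summable over the powers of $2$ smaller than $D_0$. Hence $\sum_{j\notin G}w_j<+\infty$, which proves (4.7). Define $g$ and $f$ by (4.5), with $j$ ranging over $G$.

2\. *The sequence.* Let $v_k:=\sum_{j\in J_k\cap G}w_ju_j$, so that $\|v_k\|\le\delta_k/48$. Call $k$ *initial* if $k=0$ or $\delta_k\le\delta_{k-1}/2$. From one initial index to the next, $\delta_k$ is at least halved. We may therefore define $x_0$ as the sum of the $v_k$ over the initial $k$.

If $k$ is not initial, (4.2) gives $E_k:=\sum_{j\in J_{k-1}}\eta_j\ge\delta_{k-1}\ge\delta_k$. We then put
$$b_n:=\frac{\epsilon_n}{E_k}\,v_k,\qquad2^{j_{k-1}}\le n<2^{j_k}.$$
These vectors add up to $v_k$. All other $b_n$ are $0$, so $\|b_n\|\le\epsilon_n$ for every $n$. Let $x_n:=\operatorname{prox}_g(x_{n-1}+b_n)$.

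3\. *The length.* Fix $j\in J_k\cap G$ and let $\xi_n:=\langle x_n,u_j\rangle$. Then
$$\xi_n=(\xi_{n-1}+\langle b_n,u_j\rangle-\beta_j)^+ .$$
This coordinate receives the total amount $w_j$, from $x_0$ or from the $b_n$, and it has received all of it by time $2^j-1$. Consequently
$$0\le\xi_n\le w_j\quad(n\ge0),\qquad\xi_n\ge w_j-n\beta_j\quad(n\ge2^j-1),\qquad\xi_n=0\quad(n\ge2^{j+2}).$$
For $n\in B_j$ we get $\xi_n>0$, hence $\xi_{n-1}-\xi_n=\beta_j$. Thus
$$\sum_{n\in B_j}\|x_n-x_{n-1}\|\ge2^j\beta_j=w_j/2,$$
and the length is infinite by (4.7).

4\. *Condition (4.6).* Let $x_n^k$ be the component of $x_n$ on $\{u_j:j\in J_k\cap G\}$. By step 3, $\|x_n^k\|\le\delta_k/48$. In particular $\{x_n\}$ is bounded.

If $k$ is not initial, $x_n^k$ can be nonzero only for $2^{j_{k-1}}\le n<2^{j_{k+2}}$, because $j+2\le j_{k+2}$ for $j\in J_k$. For a given $n$ this leaves at most three such $k$.

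Let $t:=\|x_n\|$. Counting these three indices and the geometrically decreasing initial ones,
$$\sum_{k:\ \delta_k\le8t}\|x_n^k\|^2\le\Big(3+\frac43\Big)\frac{t^2}{36}\le\frac{t^2}4 .$$
So the sum of the components with $\delta_k>8t$ has norm at least $t/2$. On their coordinates, $\beta_j\ge4\varphi(\delta_k/4)\ge4\varphi(2t)$. Therefore $g(x_n)\ge2t\varphi(2t)=\psi(2t)$, and Lemma 4.4 completes the proof. □

## 5. Three thresholds of conditioning

We first compare $\Sigma$ with more explicit quantities. By the equality in (1.1), $I_1(\psi)<+\infty$ if and only if $\sum D_j<+\infty$.

**Lemma 5.1.** *Let $\{\epsilon_n\}$ be nonnegative, nonincreasing and summable, and put $T:=\sum_j\sqrt{D_j\eta_j}$.*

(i) *If $\Sigma<+\infty$, then $I_{1/2}(\psi)<+\infty$ and $T<+\infty$.*

(ii) *The converse holds if $\{n\epsilon_n\}$ is nonincreasing.*

(iii) *If $I_1(\psi)<+\infty$, then $\Sigma<+\infty$.*

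**Proof.** (i) For $t>\delta_0$ we have $\psi(t)>1$. For $t>\delta_{k+1}$ we have $\psi(t)>2^{-j_{k+1}}$, so $\log^+(1/\psi(t))\le L_0+\dots+L_k$. Hence
$$I_{1/2}(\psi)\le\sum_k(\delta_k-\delta_{k+1})\sum_{i\le k}\sqrt{L_i}=\Sigma .$$
Next, treating the last index of $J_k$ separately and using (4.1),
$$\sum_{j\in J_k}\sqrt{D_j\eta_j}\le\delta_k\sqrt{L_k}+\delta_k+\eta_{j_{k+1}-1}.$$
The right-hand side is summable in $k$.

(ii) The assumption gives $\epsilon_{2n}+\epsilon_{2n+1}\le\epsilon_n$, so $\{\eta_j\}$ is nonincreasing. The terms of $\Sigma$ with $L_k=1$ are summable because $\sum\delta_k<+\infty$. We split the other terms into two classes.

Suppose first that $\delta_{k+2}\le\delta_k/2$. For $t\le\delta_k/2$, (4.1) and (2.1) give $\psi(t)\le2^{1-j_{k+1}}\le2^{1-L_k}$. Therefore
$$\delta_k\sqrt{L_k}\le4\int_{\delta_k/4}^{\delta_k/2}\Big(1+\log_2\frac1{\psi(t)}\Big)^{1/2}dt .$$
For indices of this class with the same parity, the intervals of integration do not overlap. These terms are thus summable when $I_{1/2}(\psi)<+\infty$.

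Suppose now that $\delta_{k+2}>\delta_k/2$ and $L_k\ge2$. By (4.2) at the index $k+1$, we have $\sum_{j\in J_{k+1}}\eta_j\ge\delta_{k+1}>\delta_k/2$. For $j\in J_{k+1}$, monotonicity and (4.1) give
$$D_j\ge\delta_{k+2}>\frac{\delta_k}2,\qquad\eta_j\le\frac{\delta_k}{L_k-1}\le\frac{2\delta_k}{L_k}.$$
It follows that $\sqrt{D_j\eta_j}\ge\eta_j\sqrt{L_k}/2$, and so $\sum_{j\in J_{k+1}}\sqrt{D_j\eta_j}\ge\delta_k\sqrt{L_k}/4$. The terms of this class add up to at most $4T$.

(iii) By the Cauchy–Schwarz inequality and (4.1),
$$\Sigma^2\le\Big(\sum_k\delta_k\Big)\Big(\sum_k\delta_kL_k\Big)\le2\Big(\sum_k\delta_k\Big)\Big(\sum_jD_j\Big).\qquad\square$$

**Theorem 5.2.** *Let $X$ be an infinite dimensional Hilbert space and $\psi$ a gauge. The pair $(\psi,\{\epsilon_n\})$ guarantees finite length in $X$*

(i) *for $\epsilon_n\equiv0$, if and only if $I_{1/2}(\psi)<+\infty$;*

(ii) *for every nonincreasing summable $\{\epsilon_n\}$, if and only if $I_1(\psi)<+\infty$;*

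(iii) *for every summable $\{\epsilon_n\}$, if and only if $\liminf_{t\downarrow0}\psi(t)/t^2>0$.*

*When one of the conditions fails, the corresponding counterexample can be taken to be a bounded diagonal proximal sequence with $\lambda_n=1$ and $\operatorname{haus}_\rho(\partial f^n,\partial f)\le\epsilon_n$ for all $\rho$.*

**Proof.** (i) Combine Theorem 4.1 with Lemma 5.1 (i) and (ii), where $T=0$.

(ii) Sufficiency follows from Theorem 4.1 and Lemma 5.1 (iii). Conversely, suppose that $\sum D_j=+\infty$. Put $P_j:=D_0+\dots+D_j$ and $\epsilon_n:=2^{-j}D_j/P_j^2$ for $n\in B_j$. This sequence is nonincreasing. By the Abel–Dini theorem,
$$\sum_n\epsilon_n=\sum_j\frac{D_j}{P_j^2}<+\infty,\qquad T=\sum_j\frac{D_j}{P_j}=+\infty .$$
Hence $\Sigma=+\infty$, and Theorem 4.1 (ii) applies.

(iii) Sufficiency is the classical linear convergence argument (cf. [12], [11]). We use the notation of Section 4.2 and the inequalities (4.3), which need no monotonicity. The sequence $\{d_n\}$ is bounded, so there is $\gamma>0$ with $h_n\ge\gamma d_n^2$ for all $n$. Then
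$$d_n\le(1+2\gamma\underline\lambda)^{-1/2}(d_{n-1}+\bar\epsilon_n),$$
and $\sum d_n<+\infty$. Comparing $y_n$ and $y_{n-1}$ with the projection of $y_{n-1}$ on $S$ gives $t_n\le2d_{n-1}+\bar\epsilon_n$, which is summable.

Conversely, suppose that $\liminf_{t\downarrow0}\varphi(t)/t=0$. For each $k\ge1$ choose $s_k\in\,]0,k^{-2}]$ such that
$$2\varphi(2s_k)\le2^{-k^4}k^{-2}s_k .$$
Take an orthonormal family $\{u_{k,j}:k\ge1,\ 1\le j\le k^4\}$, and define $g$ and $f$ by (4.5) with the square summable weights $\beta_{k,j}:=2^{-j}k^{-2}s_k$. Let $v_k:=k^{-2}s_k\sum_ju_{k,j}$, so that $\|v_k\|=s_k$.

A *cycle of type $k$* consists of $2^{k^4}$ steps $x_n=\operatorname{prox}_g(x_{n-1}+b_n)$ starting from $0$, with $b_n=v_k$ at the first step and $b_n=0$ afterwards. After $i\ge1$ steps, the coordinate on $u_{k,j}$ is $k^{-2}s_k(1-i2^{-j})^+$, so the cycle ends at $0$. This coordinate moves by $k^{-2}s_k/2$ during the steps $2^{j-1}<i\le2^j$. Hence the cycle has length at least $k^2s_k/2$. Each of its points satisfies $\|x\|\le s_k$ and
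$$g(x)\ge2\varphi(2s_k)\|x\|\ge\psi(2\|x\|).$$

For $k=1,2,\dots$ in turn, run $\lceil1/(k^2s_k)\rceil$ cycles of type $k$. These cycles contribute at most $2k^{-2}$ to $\sum\|b_n\|$ and at least $1/2$ to the length. Lemma 4.4 gives the conclusion, with $\epsilon_n:=\|b_n\|$. □

For the usual rates of approximation, the criterion of Theorem 4.1 takes a simple form.

**Corollary 5.3.** *Let $X$ be infinite dimensional, and let $\{\epsilon_n\}$ be nonnegative and summable, with $\{n\epsilon_n\}$ nonincreasing. Then $(\psi,\{\epsilon_n\})$ guarantees finite length in $X$ if and only if*
$$I_{1/2}(\psi)<+\infty\qquad\text{and}\qquad\sum_{n=1}^{+\infty}\sqrt{\frac{\epsilon_n\,\psi^{-1}(1/n)}n}<+\infty .$$

**Proof.** The terms of the series are nonincreasing, and its Cauchy condensation is $\sum_j(2^j\epsilon_{2^j}D_j)^{1/2}$. For $j\ge1$ we have $\eta_j\le2^j\epsilon_{2^j}\le2\eta_{j-1}$ and $D_j\le D_{j-1}$. So the series converges exactly when $T<+\infty$. Apply Lemma 5.1 and Theorem 4.1. □

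**Example 5.4.** Let $\psi(t):=t\exp(-t^{-\alpha})$ with $\alpha>0$, and let $X$ be infinite dimensional. Condition (1.1) means $\alpha<1$, whereas finite length of the exact method is guaranteed precisely for $\alpha<2$. For $\epsilon_n:=1/(n\log^\nu(n+1))$ with $\nu>1$, it is guaranteed precisely when
$$\alpha<2\qquad\text{and}\qquad\nu+1/\alpha>2 .$$

**Remark 5.5.** If $I_1(\psi)=+\infty$ and $X$ is infinite dimensional, some $\psi$-conditioned function satisfies no Kurdyka–Łojasiewicz inequality. The range $I_{1/2}(\psi)<+\infty=I_1(\psi)$ of Theorem 3.1 is therefore out of reach of that inequality.

To see this, use (4.5) with $\beta_j:=2^{2-j}/D_j$, keeping only the $j$ such that $D_j\ge2^{-j/2}$. Over these indices $\sum\beta_j^2<+\infty$ and $\sum D_j=+\infty$. For $0<t\le D_j/4$ we have $2\varphi(2t)\le4\psi(D_j/2)/D_j\le\beta_j$, so $tu_j$ satisfies (4.6). Hence $f(tu_j)=\beta_jt$ and $\beta_ju_j\in\partial f(tu_j)$.

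Suppose that an increasing $C^1$ function $\chi$ satisfies $\chi'(f(x))\,d(0,\partial f(x))\ge1$ for all $x\ne0$ near $0$. Then $\chi(2^{-j})-\chi(2^{-j-1})\ge D_j/8$ for all large retained $j$. So $\chi$ cannot have a finite limit at $0$, as the Kurdyka–Łojasiewicz inequality would require.
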